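\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\lf}{\mathcal{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\NC}{\textup{NC}}
\newcommand{\PT}{\textup{P}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\tr}{tr}
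\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\E}{\mathbb{E}}

\begin{document}

\title{\Large\bf Matrix Bregman Projections and Positive Semidefinite Programs
  Are P-Hard to Approximate Within Polynomial Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the parallel complexity of Bregman projections on Hermitian matrices.
  For every rational $p \ge 1$ other than $2$, and for $p = \infty$, we prove
  that the minimum Schatten $p$-norm in a linear family is P-complete to
  approximate within a factor $N^{\gamma}$, where $N$ is the input size and
  $\gamma > 0$ depends only on $p$.
  Hardness within a polynomial factor also holds for the Kullback-Leibler,
  Fermi-Dirac, Burg and Hellinger divergences, on instances with small
  coefficients and a feasible point far from the boundary.
  We further show that positive semidefinite programs specified by a completely
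  positive map are P-complete to approximate within $N^{\gamma}$, although their
  commutative counterparts have NC approximation schemes.
  The reductions have polynomial size.
  They rest on a construction of small-bias distributions with logarithmic seed
  length whose bias has a spectral certificate of polynomial size.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Bregman projection of a point to an affine space is the nearest point of
that space, with nearness measured by the divergence of a convex
function~\cite{Bre67}.
Least squares and maximum entropy inference are the best known examples.
The first amounts to solving one linear system.
The second is usually solved by a long sequence of simple updates, as in
generalized iterative scaling~\cite{DR72}.

Ji~\cite{Ji22} developed such iterative methods for Hermitian matrices,
including quantum iterative scaling and a matrix form of AdaBoost.
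He discussed how a quantum computer could accelerate a single iteration,
suggested the adaptive updates as a possibly faster substitute for matrix
multiplicative weights, and asked for quantitative complexity bounds.
Gao, Ji and Wei~\cite{GJW24} later analyzed the convergence rate for Hamiltonian
inference.
An iteration of these methods consists of matrix functions and traces, which are
well suited to parallel computation.
The number of iterations is therefore closely tied to the parallel complexity of
the projection problem itself.

Some optimization problems need remarkably few iterations.
Positive linear programs can be solved to any fixed relative error in
polylogarithmically many rounds, whatever the magnitude of their
coefficients~\cite{LN93,You01}.
Such algorithms are called width-independent.
In the non-commutative setting, matrix multiplicative weights handle programs of
small width, which suffices for zero-sum quantum games with additive
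error~\cite{JW09} and for $\mathrm{QIP} = \mathrm{PSPACE}$~\cite{JJUW11}.
Width-independent algorithms are known for the packing
subclass~\cite{JY11,ALO16,PTZ16}.
An extension to covering constraints was proposed in~\cite{JLLPT20}, but its
authors have since reported an error in the iteration bound.
For norm minimization, the known iteration bounds are powers of the dimension
already in the vector case; see, for example,~\cite{AKPS19}.

The standard hardness results do not explain these difficulties.
Linear programming is P-complete~\cite{DLR79}, even to approximate~\cite{Ser91},
and so is exact positive linear programming~\cite{TX98}.
Those reductions rely on constraints being met exactly, or with exponentially
small error.
They give no constant gap for a positive program, where an approximately
feasible point can be rescaled to a feasible one, or for the minimization of a
norm.
The work closest to ours in method is that of Kalai, Raz and Regev~\cite{KRR16}.
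They use no-signaling proofs~\cite{KRR14} to show that linear optimization over
a fixed polyhedron is hard to approximate, by a reduction of quasi-polynomial
size.

This paper addresses the following question: ``\textit{Can a non-Euclidean
  matrix Bregman projection be approximated, however crudely, in few parallel
  rounds?}''
Our two main results show that the answer is negative for the standard
divergences, unless all polynomial-time computation can be parallelized.

First, we determine the complexity of the power functions $f(x) = \abs{x}^{p}$,
for which projecting the origin means minimizing the Schatten $p$-norm.
For $p = 2$ the problem is in NC.
For every other rational $p$, including the nuclear and operator norms at the
endpoints, it is \emph{P-complete to approximate within a factor $N^{\gamma}$}
(\cref{thm:schatten}).
Least squares achieves a polynomial factor, so only the exponent can be
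improved.
We derive hardness for all four non-Euclidean divergences listed
in~\cite[Table~1]{Ji22} (\cref{thm:legendre}).
For maximum entropy inference, it is P-hard to tell a linear family that
contains an almost maximally mixed state from one whose states are all almost
pure (\cref{thm:maxent}).

Second, we consider the fully non-commutative form of positive linear
programming,
\begin{equation}\label{eq:psdp}
  \max \bigl\{ \tr X \bigm| \Phi(X) \preceq I,\ X \succeq 0 \bigr\},
  \qquad \Phi \text{ completely positive},
\end{equation}
which is equivalent to the zero-sum quantum games of~\cite{JW09}.
This problem is also P-complete to approximate within $N^{\gamma}$
(\cref{thm:psdp}).
Hence the theorem of Luby and Nisan~\cite{LN93} extends to \cref{eq:psdp} if and
only if $\NC = \PT$.

Because the reductions have polynomial size, they also bear on algorithms with
far more than polylogarithmic depth.
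An algorithm of polynomial work and depth $N^{o(1)}$ for any of these problems
would give one for every problem in P (\cref{cor:depth}).

\subsection{Techniques}

Let $x \in \F_{2}^{n}$ list the wire values of a Boolean circuit.
The intended solution of our optimization problem is the vector
$z_{u} = (-1)^{u \cdot x}$, for $u$ in a set of polynomial size.
Gates are linear equations in $z$, and every matrix of the form
$(z_{u+v})_{u,v}$ has rank one.
The objective is the Schatten norm of a direct sum of such matrices.
To analyze an arbitrary solution $z$, we follow its correlation
$\E_{u \sim \mu} z_{u} (-1)^{u \cdot x}$ with the true computation as the wires
are added one by one.
Here $\mu$ is a small-bias distribution~\cite{NN93,AGHP92}, so this is an
equality test like that of quantum fingerprinting~\cite{BCWW01}.
Tracking agreement with an encoded computation is also the strategy
of~\cite{KRR14}, though here no positivity is available.

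The argument needs the correlation to change little when $\mu$ is shifted by a
basis vector.
Since all we know about $z$ is a norm bound, small bias alone is not enough.
The difference between $\mu$ and its shift must be written as a polynomial
number of bilinear forms of small norm.
Our main technical result, \cref{thm:certified}, constructs a distribution with
such a certificate.

The construction alternates two operations.
A matrix product nearly squares the dimension.
Its analysis uses a Fourier estimate for a quadric, which is a variant of the
estimates of Lafforgue~\cite{Laf08} and Lafforgue and de la Salle~\cite{LS11};
the idea of raising the rank of the quadric as $p$ approaches $2$ comes from the
latter.
Used alone, this operation gives quasi-polynomial size.
The second operation is derandomized squaring~\cite{INW94,RV05}, which nearly
squares the error at a small cost in seed length.

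The difficulty is to square the \emph{certificate} just as cheaply.
The usual analysis compares a derandomized product with the independent one,
and writing down that comparison would square the size at every step.
We compare two derandomized products directly instead.
The cancellations in the old certificate form a permutation of its terms.
We route this permutation through a sorting network, and show that each layer of
the network changes the derandomized product by an amount that has a short
certificate (\cref{lem:sparse-product}).

\section{Preliminary}\label{sec:prelim}

We write $\log$ for the binary logarithm and $\E$ for a uniform average, unless
a distribution is specified.
For matrices, $\ip{A}{B} = \tr(A^{\dagger} B)$, and $\norm{A}_{p}$ is the
$\ell_{p}$ norm of the singular values.
Schatten norms are multiplicative under tensor products.
If $1/p + 1/q = 1$, the Schatten $p$-norm and $q$-norm are dual to each other.
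We count $\infty$ among the rational exponents.

\subsection{Bregman Projections}

Let $f$ be a real convex function of Legendre type with domain $\Delta$.
We only use that $f$ is differentiable and strictly convex on the interior of
$\Delta$.
The \emph{Bregman divergence} of Hermitian matrices is
\begin{equation*}
  D_{f}(X, Y) = \tr \bigl( f(X) - f(Y) - f'(Y)(X - Y) \bigr).
\end{equation*}
Given Hermitian matrices $X_{0}$ and $F_{j}$, the \emph{linear family} $\lf$
consists of all Hermitian $X$ with spectrum in $\Delta$ and
$\ip{F_{j}}{X} = \ip{F_{j}}{X_{0}}$ for every $j$.
The Bregman projection of $Y$ minimizes $D_{f}(\,\cdot\,, Y)$ over $\lf$.
We always take $Y = cI$, for which $D_{f}(X, cI)$ is the sum of
$D_{f}(\lambda, c)$ over the eigenvalues $\lambda$ of $X$.
For $f(x) = \abs{x}^{p}$ with $1 < p < \infty$ we have
$D_{f}(X, 0) = \norm{X}_{p}^{p}$.

\subsection{Parallel Computation}

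An NC algorithm is a uniform family of Boolean circuits of polynomial size and
polylogarithmic depth.
P-hardness refers to many-one NC reductions~\cite{GHR95}.
A quantity is P-hard to approximate within a factor $K$ if it is P-hard to
distinguish values at most $\theta$ from values greater than $K\theta$, for a
given $\theta$.
The letter $N$ always denotes the bit length of an instance.
A family of instances has \emph{small coefficients} if the real and imaginary
parts of all entries are fractions with numerator and denominator bounded by
$N^{O(1)}$ in absolute value.

A \emph{circuit with $n$ wires} specifies, for each $t \le n$, a set
$I_{t} \subseteq \{1, \ldots, t-1\}$ of size at most two and a Boolean function
that determines $x_{t}$ from $(x_{i})_{i \in I_{t}}$.
Wires with $I_{t} = \emptyset$ are constants.
The circuit \emph{accepts} if $x_{n} = 1$.

\begin{proposition}[\cite{Lad75}]\label{pro:cvp}
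  Deciding whether a circuit accepts is P-complete.
\end{proposition}

A permutation $\pi$ of $\F_{2}^{a}$ is a \emph{switch} in the direction of a
standard basis vector $e$ if $\pi(\sigma) \in \{\sigma, \sigma + e\}$ for all
$\sigma$.
Each layer of the bitonic sorting network performs a switch.
Sorting the table of a permutation thus gives the following.

\begin{proposition}[\cite{Bat68}]\label{pro:batcher}
  Every permutation of $\F_{2}^{a}$ is a composition of at most $a^{2}$
  switches, which can be computed from its table in NC.
\end{proposition}

\subsection{The Group Algebra}

For $V = \F_{2}^{n}$, let $\real[V]$ be the commutative real algebra with basis
$[u]$, $u \in V$, product $[u][v] = [u+v]$, and unit $1 = [0]$.
An \emph{atom} is $0$ or an element $\pm[u]$.
Products of atoms are atoms.
For $v \in V$ we put
\begin{equation*}
  \Pi_{v} = \tfrac{1}{2} (1 - [v]), \qquad \text{so that} \quad
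  \Pi_{v}^{2} = \Pi_{v}.
\end{equation*}
Each $x \in V$ defines a character $\chi_{x} : \real[V] \to \real$ and an
automorphism $\tau_{x}$ of $\real[V]$ by
\begin{equation*}
  \chi_{x}[u] = (-1)^{u \cdot x}, \qquad \tau_{x}[u] = (-1)^{u \cdot x} [u].
\end{equation*}
An $\F_{2}$-linear map $L : V \to V'$ induces the homomorphism
$[u] \mapsto [Lu]$, and we speak of the \emph{image} of an element under $L$.

A \emph{distribution with seed length $s$} is an element
$\mu = \E_{\sigma} [u(\sigma)]$, given by a list of vectors $u(\sigma)$ indexed
by $\sigma \in \{0,1\}^{s}$.
The seed length can always be increased by repeating the list.
We identify the field $\F_{2^{w}}$ with $\F_{2}^{w}$ by fixing a basis, and
matrices over this field with binary vectors entry by entry.
A standard basis vector is then a matrix with a single nonzero entry.

\section{Certified Small-Bias Distributions}\label{sec:certified}

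Throughout this section we fix $q \in (2, \infty]$ and a power of two
$r \ge 1$ such that
\begin{equation}\label{eq:r}
  (2r+1)/q \le r - 1.
\end{equation}
The letter $C$ denotes constants that depend only on $r$.

\subsection{Blocks and Certificates}

\begin{definition}\label{def:kernel}
  Let $B_{w} = 2^{(2r+1)w}$.
  A \emph{kernel of level $w$} is a real $B_{w} \times B_{w}$ matrix $M$ with
  $\norm{M}_{q} \le 2^{-w}$ such that, for some power of two $D$, every row has
  exactly $D$ nonzero entries, each equal to $\pm 1/D$.
\end{definition}

All of our kernels will be tensor products of the following ones.
Let $\F = \F_{2^{w}}$ and $W = \F^{r} \times \F^{r} \times \F$, so that
$\abs{W} = B_{w}$.
Define $H : W \to \real$ by
\begin{equation}\label{eq:H}
  H(\xi, \zeta, \omega) = \frac{1}{2\abs{\F}^{2r}} \cdot
  \begin{cases}
    \phantom{-}1 & \text{if } \omega = \xi \cdot \zeta,\\
    -1 & \text{if } \omega = \xi \cdot \zeta + 1,\\
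    \phantom{-}0 & \text{otherwise.}
  \end{cases}
\end{equation}

\begin{lemma}\label{lem:quadric}
  The matrix $(H(a+b))_{a, b \in W}$ is a kernel of level $w$.
\end{lemma}

\begin{proof}
  The condition on rows holds with $D = 2\abs{\F}^{2r}$.
  The matrix is symmetric, and its eigenvalues are the Fourier coefficients of
  $H$.
  If $\psi$ is a nontrivial additive character of $\F$, these are
  \begin{equation*}
    \frac{1 - \psi(\omega')}{2} \E_{\xi, \zeta}
    \psi \bigl( \xi' \cdot \xi + \zeta' \cdot \zeta +
    \omega'\, \xi \cdot \zeta \bigr), \qquad (\xi', \zeta', \omega') \in W.
  \end{equation*}
  This vanishes for $\omega' = 0$.
  Otherwise the average over $\xi$ vanishes unless $\zeta = \xi'/\omega'$, so the
  absolute value is at most $2^{-rw}$.
  The Schatten $q$-norm is therefore at most $B_{w}^{1/q}\, 2^{-rw}$, which is at
  most $2^{-w}$ by \cref{eq:r}.
\end{proof}

\begin{definition}\label{def:block}
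  A \emph{block of level $w$} is an expression
  \begin{equation}\label{eq:block}
    \beta = \frac{1}{B_{w}} \sum_{a, b} M_{ab}\, g_{a} h_{b} \in \real[V],
  \end{equation}
  where $M$ is a kernel of level $w$ and all $g_{a}$, $h_{b}$ are atoms.
  For integers $s, \ell \ge 0$, let $\C_{w}(s, \ell)$ be the set of elements of
  the form
  \begin{equation*}
    2^{\ell} \E_{\sigma \in \{0,1\}^{s}} \beta_{\sigma},
  \end{equation*}
  where the $\beta_{\sigma}$ are blocks of level $w$.
  The list of blocks, with their kernels and atoms, is a \emph{certificate} for
  the element.
\end{definition}

\begin{lemma}\label{lem:rules}
  Blocks and certificates have the following properties.
  \begin{enumerate}
    \item $\C_{w}(s, \ell) \subseteq \C_{w}(s+j, \ell+i)$ whenever
      $0 \le i \le j$.
    \item An average of $2^{j}$ elements of $\C_{w}(s, \ell)$ lies in
      $\C_{w}(s+j, \ell)$.
      A sum of at most $2^{j}$ of them lies in $\C_{w}(s+j, \ell+j)$.
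    \item Membership in $\C_{w}(s, \ell)$ is preserved by multiplication by an
      atom and by taking images under $\F_{2}$-linear maps.
    \item The product of two blocks of level $w$ is a block of level $2w$.
    \item A block of level $w$ is an average of $B_{w}^{2}$ atoms.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Repeating every block increases $s$ by one.
  Appending $2^{s}$ blocks with zero atoms increases both $s$ and $\ell$ by one.
  This gives Item~1, and Item~2 follows by concatenating lists.
  Item~3 only changes the atoms.
  For Item~4, take the tensor product of the kernels and multiply the atoms.
  Finally, \cref{eq:block} is an average of $B_{w} D$ atoms, and $D$ divides
  $B_{w}$.
\end{proof}

\begin{definition}\label{def:certified}
  A distribution $\mu$ on $\F_{2}^{n}$ is \emph{$(s, w, \ell)$-certified} if it
  has seed length $s$ and $\Pi_{e}\, \mu \in \C_{w}(s, \ell)$ for every standard
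  basis vector $e$.
\end{definition}

Such a distribution has bias at most $2^{\ell - w}$.
Indeed, for $x \ne 0$ there is an $e$ with $\chi_{x}(\Pi_{e}) = 1$, and every
block satisfies $\abs{\chi_{x}(\beta)} \le \norm{M}_{\infty} \le 2^{-w}$.

\subsection{Increasing the Dimension}

Let $\F = \F_{2^{w}}$ and let $e$ be a standard basis vector of
$\F^{m \times m}$.
Write $e = v v'^{\T}$, where $v, v' \in \F^{m}$ have one nonzero entry each.
For $S, T \in \F^{m \times r}$, define a linear map
$L_{S,T} : W \to \F^{m \times m}$ by
\begin{equation*}
  L_{S,T}(\xi, \zeta, \omega) =
  v \xi^{\T} T^{\T} + S \zeta v'^{\T} + \omega e.
\end{equation*}
Expanding the product gives
$(S + v\xi^{\T})(T + v'\zeta^{\T})^{\T} =
S T^{\T} + L_{S,T}(\xi, \zeta, \xi \cdot \zeta)$.
By \cref{eq:H}, it follows that
\begin{equation}\label{eq:commutator}
  \Pi_{e} \E_{\xi, \zeta}
  \bigl[ (S + v\xi^{\T})(T + v'\zeta^{\T})^{\T} \bigr]
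  = \sum_{c \in W} H(c) \bigl[ S T^{\T} + L_{S,T}(c) \bigr].
\end{equation}
The right side is a block of level $w$, with the kernel of \cref{lem:quadric}
and atoms $g_{a} = [S T^{\T} + L_{S,T}(a)]$ and $h_{b} = [L_{S,T}(b)]$.

\begin{lemma}\label{lem:dimension}
  Let $w \ge 4$ be a power of two and let $\ell \le w$.
  Suppose $\mu$ is an $(s, w, \ell)$-certified distribution on
  $\F^{m \times r}$.
  Then the distribution $\mu'$ of $S T^{\T} \in \F^{m \times m}$, for independent
  $S, T \sim \mu$, is $(2s + 4rw,\ w,\ \ell + \log(8rw))$-certified.
\end{lemma}

\begin{proof}
  Put $j = \log(rw)$.
  If $u = e_{1} + \cdots + e_{k}$ is a sum of $k \le rw$ standard basis vectors,
  then $\Pi_{u} = \sum_{i} [e_{1} + \cdots + e_{i-1}]\, \Pi_{e_{i}}$, and so
  \begin{equation}\label{eq:shift}
    \Pi_{u}\, \mu \in \C_{w}(s + j, \ell + j).
  \end{equation}
  This applies to $u = v\xi^{\T}$ and $u = v'\zeta^{\T}$, which are supported on
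  one row.

  Fix $e = v v'^{\T}$.
  Let $\tilde{\mu}$ be the distribution of
  $(S + v\xi^{\T})(T + v'\zeta^{\T})^{\T}$, where $S, T \sim \mu$ and the uniform
  vectors $\xi, \zeta$ are all independent.
  By \cref{eq:commutator}, $\Pi_{e}\, \tilde{\mu} \in \C_{w}(2s, 0)$.

  Shifting the two factors one at a time gives
  $\mu' - \tilde{\mu} = 2c_{1} + 2c_{2}$.
  Here $c_{1}$ is the average over $T, \xi, \zeta$ of the image of
  $\Pi_{v\xi^{\T}}\, \mu$ under $S \mapsto S T^{\T}$.
  Likewise, $c_{2}$ is the average over $S, \xi, \zeta$ of the image of
  $\Pi_{v'\zeta^{\T}}\, \mu$ under $T \mapsto (S + v\xi^{\T}) T^{\T}$.
  By \cref{eq:shift,lem:rules}, and since $\ell \le 2rw$, each of the five terms
  in
  \begin{equation*}
    \Pi_{e}\, \mu' = \Pi_{e}\, \tilde{\mu} + c_{1} + c_{2} - [e] c_{1} - [e] c_{2}
  \end{equation*}
  lies in $\C_{w}(2s + 2rw + j, \ell + j)$.
  Their sum lies in $\C_{w}(2s + 2rw + j + 3, \ell + j + 3)$.
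  The lemma follows because $j + 3 \le 2rw$ and $\mu'$ has seed length $2s$.
\end{proof}

\subsection{Squaring the Error}

Let $\F = \F_{2^{w}}$ and $\Omega = \F^{m \times m}$.
We now use $\Omega$ as a space of seeds.
For functions $g, h : \Omega \to \real[V]$, define the \emph{derandomized
  product}
\begin{equation*}
  g \circledast h = \E_{\sigma \in \Omega}\ \E_{S, T \in \F^{m \times r}}
  g(\sigma)\, h(\sigma + S T^{\T}) \in \real[V].
\end{equation*}
It is bilinear, and it is symmetric because $\Omega$ has characteristic two.
If $g$ has mean zero, its independent product with $h$ vanishes.
The next lemma shows that its derandomized product has a certificate in which a
seed from $\Omega$ is paid for only once.

\begin{lemma}\label{lem:sparse-product}
  Suppose every value of $g$ and $h$ is an average of $2^{k}$ atoms, and
  $\E_{\sigma} g(\sigma) = 0$.
  Put $j = \lceil 2 \log(wm^{2} + k) \rceil$.
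  Then
  \begin{equation*}
    g \circledast h \in \C_{w} \bigl( wm^{2} + 2rwm + 2k + 1 + j,\ j \bigr).
  \end{equation*}
\end{lemma}

\begin{proof}
  We first split $g$ into functions that are odd in one coordinate.
  Write $g(\sigma) = \E_{\iota} G(\sigma, \iota)$, where $G$ is an atom-valued
  function on $\Omega \times \F_{2}^{k} \cong \F_{2}^{wm^{2} + k}$.
  The values of $G$ sum to zero, so $[u]$ and $-[u]$ occur equally often for
  every $u$.
  Pairing these occurrences, and fixing the points where $G = 0$, gives a
  permutation $\pi$ with $G \circ \pi = -G$.
  By \cref{pro:batcher}, $\pi = \pi_{1} \circ \cdots \circ \pi_{J}$ for switches
  $\pi_{i}$, where $J \le 2^{j}$.
  Put $G_{0} = G$, $G_{i} = G_{i-1} \circ \pi_{i}$, and
  \begin{equation*}
    g_{i}(\sigma) = \E_{\iota} \tfrac{1}{2}
    \bigl( G_{i-1}(\sigma, \iota) - G_{i}(\sigma, \iota) \bigr).
  \end{equation*}
  Since $G_{J} = -G$, we have $g = \sum_{i=1}^{J} g_{i}$.
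  Every value of $g_{i}$ is an average of $2^{k+1}$ atoms.
  By \cref{lem:rules}, it suffices to show that
  \begin{equation}\label{eq:one-switch}
    g_{i} \circledast h \in \C_{w}(wm^{2} + 2rwm + 2k + 1,\ 0).
  \end{equation}

  Let $e$ be the direction of $\pi_{i}$.
  Two points that differ by $e$ are either both fixed or exchanged, so
  $G_{i-1} - G_{i}$ changes sign under translation by $e$.
  If $e$ is a coordinate of $\iota$, then $g_{i} = 0$ and we are done.
  Otherwise $e$ is a standard basis vector of $\Omega$ and
  $g_{i}(\sigma + e) = -g_{i}(\sigma)$.

  Define a linear map $\Lambda : \real[\Omega] \to \real[V]$ by
  $\Lambda[y] = \E_{\sigma} g_{i}(\sigma)\, h(\sigma + y)$.
  It satisfies $\Lambda[y + e] = -\Lambda[y]$.
  With $\nu = \E_{S,T} [S T^{\T}]$, this gives
  \begin{equation*}
    g_{i} \circledast h = \Lambda(\nu) = \Lambda(\Pi_{e}\, \nu).
  \end{equation*}
  The matrices $S$ and $T$ are uniform, so shifting them does not change $\nu$.
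  We may therefore substitute \cref{eq:commutator} and obtain
  \begin{align*}
    g_{i} \circledast h
    & = \E_{S, T, \sigma} \sum_{c \in W} H(c)\, g_{i}(\sigma)\,
      h \bigl( \sigma + S T^{\T} + L_{S,T}(c) \bigr)\\
    & = \E_{S, T, \sigma} \frac{1}{B_{w}} \sum_{a, b \in W} H(a+b)\,
      g_{i} \bigl( \sigma + L_{S,T}(a) \bigr)\,
      h \bigl( \sigma + S T^{\T} + L_{S,T}(b) \bigr).
  \end{align*}
  In the second line we replaced $\sigma$ by $\sigma + L_{S,T}(a)$, averaged
  over $a$, and put $b = a + c$.
  Finally, write $g_{i}$ and $h$ as averages of $2^{k+1}$ and $2^{k}$ atom-valued
  functions.
  Each pair of such functions and each choice of $S, T, \sigma$ gives one block
  of level $w$, which proves \cref{eq:one-switch}.
\end{proof}

\begin{lemma}\label{lem:squaring}
  Suppose $V$ has an $(s, w, \ell)$-certified distribution, where $s \ge 1$ and
  $\ell \le w$.
  Then it has an $(s', 2w, \ell')$-certified distribution with
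  \begin{equation*}
    \sqrt{s'} \le \sqrt{s} + C\sqrt{w}, \qquad
    \ell' \le 2\ell + C \log(s + w).
  \end{equation*}
\end{lemma}

\begin{proof}
  Use the derandomized product over the field $\F_{2^{2w}}$, with
  $m = \lceil \sqrt{s/(2w)}\, \rceil$.
  An element of $\Omega$ has $2wm^{2} \ge s$ bits, so we may index the given
  distribution $\mu = \E_{\sigma} [u(\sigma)]$ and its certificates by
  $\sigma \in \Omega$.
  Define
  \begin{equation*}
    \mu' = \E_{\sigma, S, T} \bigl[ u(\sigma) + u(\sigma + S T^{\T}) \bigr].
  \end{equation*}
  Its seed length is $t = 2wm^{2} + 4rwm$.

  Fix a standard basis vector $e$ of $V$ and write
  $\Pi_{e}\, \mu = 2^{\ell} \E_{\sigma} \beta(\sigma)$, with blocks
  $\beta(\sigma)$ of level $w$.
  Put $\alpha(\sigma) = 2^{-\ell}\, \Pi_{e} [u(\sigma)]$, an average of
  $2^{\ell+1}$ atoms of which two are nonzero.
  The functions $\alpha$ and $\beta$ have the same mean.
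  Hence
  \begin{equation*}
    g = \tfrac{1}{2} (\alpha - \beta), \qquad h = \tfrac{1}{2} (\alpha + \beta)
  \end{equation*}
  satisfy the hypotheses of \cref{lem:sparse-product} with $k = 2(2r+1)w + 1$,
  by Item~5 of \cref{lem:rules}.
  Since $\Pi_{e}$ is idempotent and $\circledast$ is symmetric,
  \begin{equation*}
    \Pi_{e}\, \mu' = 2^{2\ell}\, \alpha \circledast \alpha
    = 2^{2\ell}\, \beta \circledast \beta + 2^{2\ell+2}\, g \circledast h.
  \end{equation*}
  The first term lies in $\C_{2w}(t, 2\ell)$ by Item~4 of \cref{lem:rules}.
  The second lies in $\C_{2w}(t + 2k + 1 + j,\ 2\ell + 2 + j)$, where
  $j = \lceil 2\log(2wm^{2} + k) \rceil$.
  We can thus take $s' = t + 2k + j + 2$ and $\ell' = 2\ell + j + 3$.
  The stated bounds follow from $2wm^{2} \le (\sqrt{s} + \sqrt{2w})^{2}$,
  $wm \le \sqrt{sw} + w$, and $j \le C\log(s+w) \le C(\sqrt{sw} + w)$.
\end{proof}

\subsection{The Construction}

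\begin{theorem}\label{thm:certified}
  For all $n \ge 2$ and $0 < \eta < 1$, there is an $(s, w, \ell)$-certified
  distribution on $\F_{2}^{n}$ with
  \begin{equation*}
    s, w = O(\log(n/\eta)), \qquad 2^{\ell - w} \le \eta.
  \end{equation*}
  The distribution and its certificates can be computed by uniform circuits of
  size $(n/\eta)^{O(1)}$ and depth $\log^{O(1)}(n/\eta)$.
  The implied constants depend only on $q$.
\end{theorem}

\begin{proof}
  Let $w_{0}$ be a large power of two, to be fixed in terms of $r$ alone, and put
  $w_{i} = 2^{i} w_{0}$.
  The constants $C$ do not depend on $w_{0}$.
  Define $\kappa_{0} = 1$ and $\kappa_{i+1} = 4\kappa_{i} - 1$, so that
  $\kappa_{i} = (2 \cdot 4^{i} + 1)/3$.
  Let $i_{*}$ be the least index with $\kappa_{i_{*}} \ge \log n$.
  Then $\kappa_{i_{*}} \le 4\log n$ and $4^{i_{*}} \le 6 \log n$.

  We build $(s_{i}, w_{i}, \ell_{i})$-certified distributions in stages.
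  For $i \le i_{*}$, the underlying space has dimension
  $r^{2} w_{i} 2^{\kappa_{i}}$ over $\F_{2}$.
  We begin with the uniform distribution, which is annihilated by every
  $\Pi_{e}$.
  Thus $s_{0} = 2r^{2} w_{0}$ and $\ell_{0} = 0$.

  At a stage $i < i_{*}$, apply \cref{lem:dimension} twice and then
  \cref{lem:squaring} once.
  One application of \cref{lem:dimension}, with $m = r 2^{\kappa}$, takes
  dimension $r^{2} w 2^{\kappa}$ to $r^{2} w 2^{2\kappa}$.
  The new dimension is therefore
  $r^{2} w_{i} 2^{4\kappa_{i}} = r^{2} w_{i+1} 2^{\kappa_{i+1}}$, as required.
  At a stage $i \ge i_{*}$, apply only \cref{lem:squaring}.
  Stop at the first $i \ge i_{*}$ with $w_{i} \ge 2\log(1/\eta)$.

  As long as the lemmas apply, they give
  \begin{equation*}
    \sqrt{s_{i+1}} \le
    \begin{cases}
      2\sqrt{s_{i}} + C\sqrt{w_{i}} & \text{if } i < i_{*},\\
      \phantom{2}\sqrt{s_{i}} + C\sqrt{w_{i}} & \text{if } i \ge i_{*}.
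    \end{cases}
  \end{equation*}
  Since $\sqrt{w_{i}} = 2^{i/2} \sqrt{w_{0}}$, summing the geometric series
  yields
  \begin{equation}\label{eq:seed}
    \sqrt{s_{i}} \le C\, 2^{\min(i, i_{*})} \sqrt{w_{0}} + C\sqrt{w_{i}}.
  \end{equation}
  In particular, all seed lengths in stage $i$ are at most $C w_{i}^{2}$.
  Hence $\ell_{i+1} \le 2\ell_{i} + C\log w_{i}$, and
  \begin{equation*}
    \frac{\ell_{i+1}}{w_{i+1}} \le C \sum_{h \ge 0} \frac{\log w_{h}}{w_{h}}.
  \end{equation*}
  Choose $w_{0}$ so that the right side is at most $1/2$, and so that
  $2\log(8rw) \le w/2$ for all $w \ge w_{0}$.
  By induction, $\ell_{i} \le w_{i}/2$, and the hypothesis $\ell \le w$ holds at
  every application of the two lemmas.

  At the end, $2^{\ell - w} \le 2^{-w/2} \le \eta$ and
  $w \le \max(2^{i_{*}} w_{0},\, 4\log(1/\eta))$.
  \Cref{eq:seed} gives $s = O(\log(n/\eta))$.
  The dimension lies between $n$ and $n^{O(1)}$, and we take the image under the
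  projection to the first $n$ coordinates.

  It remains to bound the cost.
  Every distribution, kernel and certificate above is an explicit table of size
  $(n/\eta)^{O(1)}$.
  There are $O(\log\log(4n/\eta))$ stages.
  Each consists of reindexing tables, matrix arithmetic over a field of
  polynomial size, and the computation of the permutations and switches in
  \cref{lem:sparse-product}.
  The field is found by exhaustive search.
  The permutation $\pi$ is found by sorting the atoms and matching the $i$-th
  occurrence of $[u]$ with the $i$-th occurrence of $-[u]$.
  The switches come from \cref{pro:batcher}.
  All these operations are in NC.
\end{proof}

\section{Hardness of Norm Minimization}\label{sec:hardness}

In this section we turn certificates into optimization problems.
Until \cref{thm:pencil}, we fix a rational $p \in [1, 2)$ and use the results of
\cref{sec:certified} with the conjugate exponent $q$.

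\subsection{Matrices Associated with a Certificate}

Let $z$ be a linear functional on $\real[V]$.
For a block $\beta$ as in \cref{eq:block}, define the matrix
$Z_{\beta}(z) = (z(g_{a} h_{b}))_{a, b}$.
For a certificate, let $Z(z)$ be the direct sum of these matrices over its
blocks.
It depends linearly on $z$.

\begin{lemma}\label{lem:matrix}
  Let $Z$ be associated with a certificate for $c \in \C_{w}(s, \ell)$, and put
  $K = B_{w} 2^{s/p}$.
  For every $x \in V$ and every functional $z$,
  \begin{equation*}
    \norm{Z(\chi_{x})}_{p} \le K, \qquad
    \abs{z(\tau_{x} c)} \le 2^{\ell - w}\, \norm{Z(z)}_{p} / K.
  \end{equation*}
\end{lemma}

\begin{proof}
  Since $\chi_{x}$ is multiplicative, $Z_{\beta}(\chi_{x})$ has rank at most one
  and entries in $\{0, \pm 1\}$.
  Its norm is at most $B_{w}$, which gives the first bound.

  The matrix $Z_{\beta}(z \circ \tau_{x})$ is obtained from $Z_{\beta}(z)$ by
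  changing the signs of rows and columns, so the two have the same norm.
  By duality of the Schatten norms,
  \begin{equation*}
    \abs{z(\tau_{x} \beta)}
    = \frac{1}{B_{w}} \abs{\ip{M}{Z_{\beta}(z \circ \tau_{x})}}
    \le \frac{2^{-w}}{B_{w}} \norm{Z_{\beta}(z)}_{p}.
  \end{equation*}
  The second bound follows by averaging, because
  $\E_{\beta} \norm{Z_{\beta}(z)}_{p} \le 2^{-s/p} \norm{Z(z)}_{p}$.
\end{proof}

\subsection{Encoding a Circuit}

\begin{lemma}\label{lem:circuit}
  Given a circuit with $n \ge 2$ wires, one can compute in NC a set
  $U \subseteq \F_{2}^{n}$ containing $0$, a positive integer $\Theta$, and
  square integer matrices $E_{u}$ for $u \in U$, with the following property.
  The minimum of the Schatten $p$-norm of
  \begin{equation}\label{eq:R}
    R(z) = \Bigl( \sum_{u \in U} z_{u} E_{u} \Bigr) \oplus \diag(z)
  \end{equation}
  over $z \in \real^{U}$ with $z_{0} = 1$ is at most $2\Theta$ if the circuit
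  accepts, and at least $4n^{2}\Theta$ otherwise.
  The numbers $\abs{U}$ and $\Theta$, the order of the matrices, and their
  entries are bounded by $n^{O(1)}$.
\end{lemma}

\begin{proof}
  Let $\mu$ be the distribution of \cref{thm:certified} with
  $\eta = 1/(68 n^{3})$.
  Write $e_{1}, \ldots, e_{n}$ for the standard basis and $\Pi_{i}$ for
  $\Pi_{e_{i}}$.
  Let $u_{\le t}$ be the vector $u$ with all coordinates after the $t$-th set to
  zero, and let $\mu_{t} = \E_{u \sim \mu} [u_{\le t}]$.
  Then $\mu_{0} = 1$, $\mu_{n} = \mu$, and
  $\Pi_{i}\, \mu_{t} \in \C_{w}(s, \ell)$ for $i \le t$.
  Reading $u_{t}$ as a real number in $\{0, 1\}$, we also have
  \begin{equation*}
    \mu_{t-1} - \mu_{t} = \E_{u \sim \mu} 2u_{t}\, [u_{\le t-1}]\, \Pi_{t}.
  \end{equation*}
  Put $Q_{t} = \prod_{i \in I_{t}} (1 - \Pi_{i})$.
  Telescoping gives the identity
  \begin{equation}\label{eq:identity}
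    1 = \sum_{t=1}^{n} \E_{u \sim \mu} 2u_{t}\, [u_{\le t-1}]\, Q_{t} \Pi_{t}
    + \E_{u \sim \mu} [u] (1 - \Pi_{n}) + c,
  \end{equation}
  where
  \begin{equation*}
    c = \sum_{t=1}^{n} (1 - Q_{t})(\mu_{t-1} - \mu_{t}) + \Pi_{n}\, \mu_{n}.
  \end{equation*}
  The element $1 - Q_{t}$ equals $0$, $\Pi_{i}$, or
  $\Pi_{i} + \frac{1}{2}(1 + [e_{i}]) \Pi_{j}$, according to whether $I_{t}$ is
  $\emptyset$, $\{i\}$, or $\{i, j\}$.
  Thus $c$ is a sum of $2n+1$ elements of $\C_{w}(s+2, \ell+1)$.
  By \cref{lem:rules}, $c \in \C_{w}(s', \ell')$ with $s' = O(\log n)$ and
  $2^{\ell' - w} \le 8n\eta$.
  Let $Z$ and $K$ be as in \cref{lem:matrix} for this certificate.

  Next we define a list of \emph{tests} in $\real[V]$.
  For every $u$ in the list of $\mu$, include the output test
  $[u](1 - \Pi_{n})$.
  For every such $u$, every $t$, and every assignment $v$ to the wires
  $I_{t} \cup \{t\}$ that violates the definition of wire $t$, include the gate
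  test
  \begin{equation*}
    [u_{\le t-1}] \prod_{i \in I_{t} \cup \{t\}}
    \frac{1 + (-1)^{v_{i}} [e_{i}]}{2}.
  \end{equation*}
  All coefficients of a test are multiples of $1/8$.

  Let $U$ consist of $0$ and all vectors that occur in a test or in a product
  $g_{a} h_{b}$ of the certificate of $c$.
  We view $z \in \real^{U}$ as the functional with $z[u] = z_{u}$ on $U$ and
  $z[u] = 0$ elsewhere.
  Put $\Theta = \lceil K \rceil \abs{U}$ and
  \begin{equation*}
    R(z) = \abs{U}\, Z(z) \ \oplus\
    \frac{8\Theta}{\eta} \diag \bigl( z(a) : a \text{ a test} \bigr)
    \ \oplus\ \diag(z).
  \end{equation*}
  This has the form of \cref{eq:R}, satisfies the size bounds, and is computable
  in NC.

  Let $x$ be the vector of true wire values.
  It is used only in the analysis.
  If $x_{n} = 1$, take $z_{u} = \chi_{x}[u]$.
  Every test vanishes, and \cref{lem:matrix} gives
  $\norm{R(z)}_{p} \le \abs{U} K + \abs{U} \le 2\Theta$.

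  Suppose now that $x_{n} = 0$, and let $z$ be arbitrary with $z_{0} = 1$.
  Let $\varepsilon$ be the maximum of $\abs{z(a)}$ over all tests $a$.
  Up to sign, $\tau_{x}([u_{\le t-1}] Q_{t} \Pi_{t})$ is the gate test with
  $v_{i} = x_{i}$ for $i \in I_{t}$ and $v_{t} = x_{t} + 1$.
  Since $x_{n} = 0$, the element $\tau_{x}([u](1 - \Pi_{n}))$ is an output test
  up to sign.
  Applying $z \circ \tau_{x}$ to \cref{eq:identity} and using \cref{lem:matrix},
  we get
  \begin{equation*}
    1 \le (2n+1)\, \varepsilon + 8n\eta\, \frac{\norm{Z(z)}_{p}}{K}
    \le \Bigl( \frac{2n+1}{8} + 16n \Bigr) \frac{\eta\, \norm{R(z)}_{p}}{\Theta}
    \le \frac{17 n \eta\, \norm{R(z)}_{p}}{\Theta}.
  \end{equation*}
  By the choice of $\eta$, this means $\norm{R(z)}_{p} \ge 4n^{2}\Theta$.
\end{proof}

\subsection{The Gap Theorem}

\begin{theorem}\label{thm:pencil}
  Fix a rational $p \in [1, \infty]$ with $p \ne 2$.
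  Given a circuit with $n \ge 2$ wires, one can compute in NC a positive integer
  $\theta$ and symmetric integer $d \times d$ matrices $A_{0}, \ldots, A_{k}$
  such that $d$, $k$, $\theta$ and all entries are bounded by $n^{O(1)}$.
  Writing $A(y) = \sum_{j=0}^{k} y_{j} A_{j}$ for real $y$ and
  $\opt = \min \{ \norm{A(y)}_{p} \mid y_{0} = 1 \}$, the following hold.
  \begin{enumerate}
    \item If the circuit accepts then $\opt \le \theta$.
      Otherwise $\opt \ge n^{2}\theta$.
    \item The spectrum of $A(y)$, with multiplicities, is symmetric about zero.
    \item For each $j \ge 1$, some fixed entry of $A(y)$ equals $y_{j}$ for all
      $y$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  It suffices to construct square matrices, not necessarily symmetric, that
  satisfy Item~3 and have minimum at most $\theta/2$ or at least $n^{2}\theta$ in
  the two cases.
  Indeed, replacing $A$ by
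  $\bigl( \begin{smallmatrix} 0 & A\\ A^{\T} & 0 \end{smallmatrix} \bigr)$ gives
  Item~2 and multiplies the norm by $2^{1/p} \in [1, 2]$.
  For $p < 2$, use \cref{lem:circuit} with $\theta = 4\Theta$.

  For $p > 2$, negate the last wire and apply \cref{lem:circuit} with the
  conjugate exponent $p'$.
  Let $\lambda$ be the resulting minimum and put $\Gamma = 4n^{2}\Theta$.
  On the range of $R$, equipped with the Schatten $p'$-norm, the functional
  $R(z) \mapsto \Gamma z_{0}$ has norm $\Gamma/\lambda$.
  Its extensions to the space of all real matrices of the shape
  $Y \oplus \diag(v)$ are exactly the inner products with
  \begin{equation*}
    Y \oplus \diag \bigl( \Gamma \delta_{u,0} - \ip{E_{u}}{Y} \bigr)_{u \in U},
    \qquad Y \text{ arbitrary}.
  \end{equation*}
  By the Hahn-Banach theorem, the least Schatten $p$-norm of such a matrix is
  $\Gamma/\lambda$.
  This is at most $1$ if the original circuit accepts, and at least $2n^{2}$
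  otherwise.
  Take the entries of $Y$ as $y_{1}, \ldots, y_{k}$, the constant term as
  $A_{0}$, and $\theta = 2$.
\end{proof}

\section{Bregman Projections and Positive Programs}\label{sec:applications}

We now specialize \cref{thm:pencil} to the problems of the introduction.
Every instance below has $N = n^{O(1)}$, and by padding the circuit we may
assume that $n$ is large.
A gap of $\Omega(n)$ therefore exceeds $N^{\gamma}$ for some constant
$\gamma > 0$, and hardness follows from \cref{pro:cvp}.

We describe linear families by affine parametrizations $X(y)$ in which each
parameter can be read off from one entry.
Let $y(X)$ be the parameters so obtained from the real part of a Hermitian
matrix $X$.
The constraints of the family are the real and imaginary parts of the entries of
the equation $X = X(y(X))$.
They have small coefficients and are computable in NC.

\subsection{Power Functions}

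\begin{theorem}\label{thm:schatten}
  For every rational $p \in [1, \infty]$ with $p \ne 2$, there is a $\gamma > 0$
  such that approximating $\min_{X \in \lf} \norm{X}_{p}$ within a factor
  $N^{\gamma}$ is P-complete.
  Hardness holds for linear families with small coefficients.
\end{theorem}

\begin{proof}
  For hardness, take $\lf = \{ A(y) \mid y_{0} = 1 \}$ in \cref{thm:pencil}.
  For membership, the least squares solution can be computed in
  NC~\cite{BGH82}, and for matrices of order $d$ it is within a factor
  $d^{\abs{1/2 - 1/p}}$ of optimal.
  This bounds the optimum from below and the search region from above, so the
  ellipsoid method~\cite{GLS88} finds a factor two approximation in polynomial
  time.
\end{proof}

The proof also shows that some polynomial factor is achievable in NC.

\subsection{Legendre Functions with a Boundary}

The next theorem covers the Kullback-Leibler, Fermi-Dirac, Burg and Hellinger
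divergences, whose domains are $[0, \infty)$, $[0, 1]$, $(0, \infty)$ and
$[-1, 1]$.

\begin{theorem}\label{thm:legendre}
  Let $f$ be a Legendre function with domain $\Delta \ne \real$ that is twice
  differentiable at a rational interior point $c$.
  There is a $\gamma > 0$ such that approximating
  $\min_{X \in \lf} D_{f}(X, cI)$ within a factor $N^{\gamma}$ is P-hard.
  This holds for linear families with small coefficients in which the spectrum of
  $X_{0}$ lies in a fixed compact subset of the interior of $\Delta$.
\end{theorem}

\begin{proof}
  Fix a rational $\kappa > 0$ such that $[c - \kappa, c + \kappa]$ lies in the
  interior of $\Delta$.
  Apply \cref{thm:pencil} with $p = \infty$, and consider
  \begin{equation*}
    X(y) = c I_{2d} + \kappa \Bigl( \frac{A(y)}{n\theta} \oplus
    (1 - y_{0}) I_{d} \Bigr), \qquad y \in \real^{k+1}.
  \end{equation*}
  The matrix $X_{0} = X(0)$ has spectrum $\{c, c + \kappa\}$.
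  If the circuit accepts, some $X(y)$ is within $\kappa/n$ of $cI$ in operator
  norm, and its divergence is $O(d/n^{2})$.

  Suppose the circuit rejects and the spectrum of $X(y)$ lies in $\Delta$.
  Let $\delta$ be the distance from $c$ to a finite endpoint of $\Delta$.
  Since the spectrum of $A(y)$ is symmetric,
  \begin{equation*}
    \abs{y_{0}}\, n^{2}\theta \le \norm{A(y)}_{\infty}
    \le \delta n \theta/\kappa.
  \end{equation*}
  For large $n$ this gives $\abs{y_{0}} \le 1/2$.
  Then $X(y)$ has $d$ eigenvalues that are at least $c + \kappa/2$, and its
  divergence is at least $d\, D_{f}(c + \kappa/2, c) = \Omega(d)$.
\end{proof}

\subsection{Maximum Entropy Inference}

For density matrices the gap spans nearly the whole range of the entropy.
It also persists when the constraints are met only approximately, as they are by
an iterative algorithm.

\begin{theorem}\label{thm:maxent}
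  There is a $\gamma > 0$ for which the following is P-hard.
  Given a nonempty linear family of density matrices of order $d'$, with small
  coefficients, distinguish between two cases:
  \begin{enumerate}
    \item the family contains a state all of whose eigenvalues lie within
      $N^{-\gamma}/d'$ of $1/d'$;
    \item every state that satisfies each constraint to within $(d')^{-3}$ has
      an eigenvalue at least $1 - N^{-\gamma}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Apply \cref{thm:pencil} with $p = \infty$.
  Put $m = nd$, $d' = d + m + 1$, and
  \begin{equation*}
    \rho(y) = \frac{1}{d'} \biggl( \Bigl( I_{d} + \frac{A(y)}{n\theta} \Bigr)
    \oplus y_{0} I_{m} \oplus \bigl( 1 + m(1 - y_{0}) \bigr) \biggr).
  \end{equation*}
  These matrices have trace one, and $\rho(0)$ is a state.
  If the circuit accepts, then $\norm{d' \rho(y) - I}_{\infty} \le 1/n$ for some
  $y$.

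  Suppose the circuit rejects, and let $\rho$ be a state that satisfies the
  constraints to within $(d')^{-3}$.
  For $y = y(\rho)$ we have $\norm{\rho - \rho(y)}_{\infty} \le 2(d')^{-2}$, and
  hence $d' \rho(y) \succeq -I$.
  By symmetry of the spectrum, $\norm{A(y)}_{\infty} \le 2n\theta$, so
  $\abs{y_{0}} \le 2/n$.
  The last diagonal entry of $\rho(y)$ is then at least
  $1 - 3d/d' \ge 1 - 3/n$, and that of $\rho$ is at least $1 - 4/n$.
\end{proof}

The maximum entropy is $\ln d' - o(1)$ in the first case and $o(1)$ in the
second.

\subsection{Positive Semidefinite Programs}

The value of the program in \cref{eq:psdp} is the reciprocal of
\begin{equation*}
  v(\Phi) = \min_{\rho} \norm{\Phi(\rho)}_{\infty}
  = \min_{\rho} \max_{\sigma} \ip{\sigma}{\Phi(\rho)},
\end{equation*}
where $\rho$ and $\sigma$ range over density matrices.
The map $\Phi$ is given by its Choi matrix.

\begin{theorem}\label{thm:psdp}
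  There is a $\gamma > 0$ such that approximating $v(\Phi)$ within a factor
  $N^{\gamma}$, for completely positive $\Phi$, is P-complete.
  Hardness holds for maps with small coefficients.
\end{theorem}

\begin{proof}
  Apply \cref{thm:pencil} with $p = \infty$.
  Put $L = k n^{2} \theta$, $A'_{0} = A_{0}$, and $A'_{j} = L A_{j}$ for
  $j \ge 1$.
  This rescaling does not change $\opt$.
  The map
  \begin{equation*}
    \Phi(\rho) = \sum_{i, j = 0}^{k} \rho_{ij} A'_{i} A'_{j}
    = G (\rho \otimes I_{d}) G^{\T}, \qquad
    G = \begin{pmatrix} A'_{0} & \cdots & A'_{k} \end{pmatrix},
  \end{equation*}
  is completely positive, and $\Phi(y y^{\T}) = A'(y)^{2}$ for real $y$.
  A vector with $y_{0} = 1$ has length at least one, so $v(\Phi) \le \opt^{2}$.
  If the circuit accepts, then $v(\Phi) \le \theta^{2}$.

  We claim that $v(\Phi) \ge n^{4}\theta^{2}/2$ if the circuit rejects.
  Suppose some state $\rho$ gives a smaller value.
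  Averaging it with its complex conjugate, we may assume that it is real.
  By Item~3 of \cref{thm:pencil}, for each $j \ge 1$ a fixed diagonal entry of
  $\Phi(y y^{\T})$ is at least $L^{2} y_{j}^{2}$ for all $y$.
  By linearity, $L^{2} \rho_{jj} \le \norm{\Phi(\rho)}_{\infty}$.
  Thus $\rho_{jj} \le 1/(2k^{2})$ for $j \ge 1$, and $\rho_{00} \ge 1/2$.

  Put $y_{j} = \rho_{j0}/\rho_{00}$.
  Then $y_{0} = 1$, and the Cauchy-Schwarz inequality gives
  $\rho \succeq \rho_{00}\, y y^{\T}$.
  Hence
  \begin{equation*}
    \norm{\Phi(\rho)}_{\infty} \ge \tfrac{1}{2} \norm{A'(y)}_{\infty}^{2}
    \ge \tfrac{1}{2} n^{4}\theta^{2},
  \end{equation*}
  a contradiction.
  This proves hardness.

  For membership, comparing the operator norm with the trace shows that
  $v(\Phi)$ is within a factor of the output dimension of the least eigenvalue of
  $\Phi^{*}(I)$.
  That eigenvalue is zero or at least $2^{-N^{O(1)}}$, so the ellipsoid
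  method~\cite{GLS88} gives a factor two approximation in polynomial time.
\end{proof}

\subsection{The Number of Iterations}

\begin{corollary}\label{cor:depth}
  Consider any one of the problems in
  \cref{thm:schatten,thm:legendre,thm:maxent,thm:psdp}.
  If it has an NC algorithm, then $\NC = \PT$.
  If for every $\varepsilon > 0$ it has uniform circuits of polynomial size and
  depth $O(N^{\varepsilon})$, then so does every problem in $\PT$.
\end{corollary}

\begin{proof}
  Compose the algorithm with the reduction, which has polylogarithmic depth and
  increases the input length by a fixed polynomial.
\end{proof}

Suppose an iterative method can be implemented, to the precision it needs, with
polynomial work and polylogarithmic depth per iteration.
Unless every problem in P admits the speedup in \cref{cor:depth}, the method
needs $N^{\Omega(1)}$ iterations on infinitely many instances, however it
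chooses its updates.
Since the hard instances have small coefficients, this also excludes iteration
bounds that are polylogarithmic in both the dimension and the magnitude of the
entries.

\section{Summary}\label{sec:summary}

We constructed small-bias distributions with spectral certificates of polynomial
size.
With them we showed that the standard non-Euclidean matrix Bregman projections,
and positive semidefinite programs, are P-hard to approximate within a
polynomial factor.

Several questions remain.
First, we did not optimize $\gamma$, and we do not know whether the factor
achieved by least squares is essentially the best possible in NC.
Second, the matrices produced by \cref{lem:sparse-product} need not be
simultaneously diagonalizable.
Our reduction therefore does not apply to $\ell_{p}$ regression on vectors, or
to the covering programs with scalar variables of~\cite{JLLPT20}, and we do not
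know a polynomial-size reduction for those subclasses.
Finally, our constraints are arbitrary Hermitian matrices.
It would be valuable to understand how much of the sequential behavior survives
when they are the local terms of a Hamiltonian.

\end{document}
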